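# Poisson Dithering and the Optimal Private Entropy of Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalinin and Pagh divide the randomness of a differentially private mechanism into a public seed and private bits. They prove that releasing one number of unit sensitivity with error $\alpha$ requires private entropy $\Omega(1/(\varepsilon\alpha))$. In dimension $d$, their upper bounds exceed this by a factor of at least $d$. We close the gap for every dimension, sensitivity norm and error norm. The answer is $\Theta(\Gamma/(\varepsilon\alpha))$, with absolute constants, where $\Gamma$ is a geometric parameter of the two norms and $\alpha$ is at least a constant times $\Gamma/\varepsilon$. For $\ell_\infty$ error, $\Gamma$ has order $\log d$, $\sqrt d$ and $d$ under $\ell_1$, $\ell_2$ and $\ell_\infty$ sensitivity, respectively. A constant factor below this error threshold, the private entropy needed for $(\varepsilon,\delta)$-privacy jumps from $O(1)$ to $\Omega(\log(\varepsilon/\delta))$. We also determine the optimal private entropy under the concentrated privacy guarantee of the Gaussian mechanism.

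## 1 Introduction

A differentially private algorithm must be randomized, and its guarantee depends on keeping some of its random bits secret. Secure bits are costly when the output has many coordinates. Kalinin and Pagh (2026) observed that much of the randomness can be published. Their dithered Gaussian and Laplace mechanisms round a noisy value to a publicly shifted grid and pay only for the entropy that remains once the shift is known. They call this the *private entropy*.

Their lower bound theorem says that an integer statistic of sensitivity $C$ needs private entropy $\Omega(C/(\varepsilon\alpha))$ at error $\alpha$. This bound does not grow with the dimension, whereas their upper bounds grow at least linearly. It also does not depend on $\delta$.

**Our contributions.** We prove a $d$-dimensional lower bound for arbitrary norms (Theorem 5), which contains their theorem as the case $d=1$. We match it with a purely private mechanism, the *Poisson dithered mechanism* (Theorem 4). For unit sensitivity, $\ell_\infty$ error and constant failure probability, the bounds compare as follows. Constants are omitted, $d\ge2$, and $\sigma=\sqrt{\log(1/\delta)}/\varepsilon$.

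| Sensitivity | Range | Earlier lower bound | Dithered Laplace or Gaussian | This paper (tight) |
|---|---|---|---|---|
| $\ell_1$ | $\varepsilon\alpha\gtrsim\log d$ | $\frac1{\varepsilon\alpha}$ | $\frac d{\varepsilon\alpha}\log(\varepsilon\alpha)$ | $\frac{\log d}{\varepsilon\alpha}$ |
| $\ell_2$ | $\varepsilon\alpha\gtrsim\sqrt d$ | $\frac1{\varepsilon\alpha}$ | $\frac{d\sigma}{\alpha}\log\frac\alpha\sigma$ | $\frac{\sqrt d}{\varepsilon\alpha}$ |
| $\ell_\infty$ | $\varepsilon\alpha\gtrsim d$ | $\frac1{\varepsilon\alpha}$ | $\frac{d^2}{\varepsilon\alpha}\log\frac{\varepsilon\alpha}d$ | $\frac d{\varepsilon\alpha}$ |

In these ranges, allowing a small $\delta>0$ saves at most a constant factor. Below them we prove a lower bound of order $\log(\varepsilon/\delta)$, and we show that its leading constant cannot be improved. Under the concentrated privacy guarantee of Gaussian noise of scale $\sigma$, we show that the optimum is $\Theta(\sqrt d\,\sigma/\alpha+d\sigma^2/\alpha^2)$.

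Our upper bounds are information-theoretic. They use unlimited public randomness, and we make no claim about running time.

### 1.1 Related work

**Randomness complexity.** Canonne, Su and Vadhan (2025) introduced the problem of minimizing the total number of random bits, and Ghentiyala (2025) gave an efficient variant of their mechanism. Ghentiyala, Kamath, Kumar and Manurangsi (2026) achieve error $O(d/\varepsilon)$ with $O(\log d)$ bits in total when sensitivity and error are measured in the same norm. They apply the exponential mechanism of McSherry and Talwar (2007) to the distances from the input to the cells of a partition. We also score outputs by distance to a set. At their error, and with a public seed, our private entropy is $O(1)$. The $\Omega(\log d)$ lower bound of Canonne et al. for $\varepsilon\le1/d$ counts public bits too, so it does not bound private entropy.

**Poisson representations.** Selecting an output from a shared Poisson process is the idea behind the Poisson functional representation of Li and El Gamal (2018). Liu, Chen, Özgür and Li (2024) randomize the selection so that it is private against an observer of the shared points. Their construction is the closest precursor of ours. They keep the arrival times private and bound communication. We publish the times, choose their intensity differently, and bound the remaining entropy.

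**Rounding and isoperimetry.** Kindler, O'Donnell, Rao and Wigderson (2008) showed that random partitions can have much smaller boundary than a grid. Alon and Klartag (2009) and Naor (2021) relate such partitions to Cheeger constants. Our parameter $\Gamma$ is a finite-scale version of a Cheeger constant. We move between scales using Plünnecke's inequality, with the proof of Petridis (2012).

## 2 Background

We first fix the model and then define the parameter that governs all of our bounds.

**Sensitivity and accuracy.** Fix two norms on $\mathbb R^d$. The sensitivity norm $\|\cdot\|_K$ has *open* unit ball $K$, and the error norm $\|\cdot\|_L$ has *closed* unit ball $L$. Put
$$R=\max\{\|u\|_L:\|u\|_K\le1\}.$$
The input is the value $z\in\mathbb R^d$ of a statistic, and $z,z'$ are neighbors if $\|z-z'\|_K\le1$. As in the lower bound of Kalinin and Pagh, the input domain is unbounded. A mechanism is $(\alpha,\beta)$-accurate if, for every $z$, its output lies in $z+\alpha L$ with probability at least $1-\beta$ over all of its randomness.

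**Randomness complexity.** A mechanism $\mathcal M$ has a public seed $U$. For each seed, $\mathcal M_U$ has a countable range $\{y_1,y_2,\dots\}$ and returns $y_i$ with probability $p_i(z)$. These objects depend measurably on $U$ and $z$. The private entropy, in bits, is
$$H(\mathcal M)=\sup_z\ \mathbb E_U\big[H(\mathcal M_U(z))\big].$$
It equals the optimal expected number of private bits up to an additive $2$ (Knuth and Yao, 1976). Values below one are the cost per release when many releases are sampled together.

**Differential privacy.** Privacy is always required *for every fixed seed*. A mechanism is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M_U(z)\in E]\le e^\varepsilon\Pr[\mathcal M_U(z')\in E]+\delta$$
for all neighbors $z,z'$ and all events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$. It is $\rho$-zCDP if the Rényi divergence of each order $\gamma>1$ between neighbors is at most $\gamma\rho$. Both notions are preserved by averaging over the seed. We use three facts from Bun and Steinke (2016):

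- $\varepsilon$-DP implies $\varepsilon^2/2$-zCDP.
- Under $\rho$-zCDP, inputs that are $t$ neighbor steps apart satisfy the divergence bound with $t^2\rho$.
- Adding $\mathcal N(0,\sigma^2I_d)$ gives $1/(2\sigma^2)$-zCDP under unit $\ell_2$ sensitivity.

**Doubling radius.** Write $|A|$ for Lebesgue measure, and define
$$\Gamma=\inf\{a>0:\ \text{some measurable }A\subseteq aL\text{ with }|A|>0\text{ has }|A+K|\le2|A|\}.$$

**Proposition 1.**

(a) Always $R\le\Gamma\le dR/\ln2$. If the two norms coincide, then $\Gamma=1/(2^{1/d}-1)\ge d$.

(b) For $\ell_p$ sensitivity and $\ell_\infty$ error, let $1/p+1/q=1$ and $k=\min\{q,\ln(ed)\}$. Then
$$kd^{1/q}/24\le\Gamma\le48\,kd^{1/q}.$$

The next two lemmas show that $\Gamma$ controls volume growth at all scales.

**Lemma 2 (Plünnecke's inequality).** Let $t>0$, and let $A_0$ be bounded and measurable, with $|A_0|>0$ and $|A_0+tK|\le\kappa|A_0|$. Then some compact $A\subseteq\overline{A_0}$ of positive measure satisfies $|A+ntK|\le\kappa^n|A|$ for all integers $n\ge1$.

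**Lemma 3.** If $A$ is a measurable subset of a translate of $aL$ and $t>0$, then
$$|A+tK|\ge2^{t\Gamma/(a+tR)}|A|.$$

All three statements are proved in Appendix D. Throughout, we write
$$x=\frac{\Gamma}{\varepsilon\alpha}.$$

## 3 Poisson Dithered Mechanism

**Conceptual description.** The public seed scatters translates of a slowly growing set $A$ over $\mathbb R^d$ and gives each an arrival time. The cost of a translate is its arrival time plus its distance from the input. The exponential mechanism then selects one translate. Usually the cheapest wins by much more than $1/\varepsilon$, so the choice is nearly deterministic. The arrival rate increases with time, which makes large errors rare without creating many near-ties.

**Algorithm details.** Suppose $\alpha\ge48\Gamma/\varepsilon$, and set
$$b=\frac8\varepsilon,\qquad r=\frac{\alpha}{6\Gamma}\ge b,\qquad \mu(s)=\frac2{\max\{r-s,\,b\}}\quad(s\ge0).$$
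Some subset of $2\Gamma L$ at most doubles in volume when $K$ is added. Applying Lemma 2 and scaling by $r$ gives a compact set $A$ of positive measure with
$$A\subseteq\tfrac\alpha3L,\qquad |A+nrK|\le2^n|A|\quad(n=1,2,\dots).\tag{1}$$
Let $g(w)=\min_{a\in A}\|w-a\|_K$.

> **Algorithm 1: Poisson dithered mechanism**
>
> 1. Publicly draw a Poisson process $\{(Y_i,T_i)\}$ on $\mathbb R^d\times[0,\infty)$ with intensity $|A|^{-1}\mu(s)\,dy\,ds$.
> 2. On input $z$, set $c_i(z)=T_i+g(Y_i-z)$.
> 3. Using private randomness, return $Y_i$ with probability proportional to $e^{-\varepsilon c_i(z)/2}$.

**Noise distribution.** By translation invariance, the law of the error does not depend on $z$. Using a public fair coin to choose between $A$ and $-A$ makes this law symmetric and leaves the bounds below unchanged.

**Randomness complexity.**

**Theorem 4.** Let $\varepsilon>0$, $\beta\in(0,1)$ and
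$$\alpha\ge\frac1\varepsilon\max\{48\Gamma,\ 16R\ln(9/\beta)\}.\tag{2}$$
Algorithm 1 is $\varepsilon$-DP and $(\alpha,\beta)$-accurate, and $H(\mathcal M)\le1700\,x$.

The proof, in Appendix B, bounds the density of costs just above the minimum. For $\ell_1$ sensitivity and $\ell_\infty$ error, (2) reads $\alpha=\Omega(\log(2d/\beta)/\varepsilon)$. Up to a constant factor, this is the range of the dithered Laplace theorem of Kalinin and Pagh. Unlike their mechanism, Algorithm 1 is not built by post-processing Laplace noise.

**Lower bound.** The following is our main result.

**Theorem 5.** Let $\varepsilon\in(0,1]$ and $\beta\le1/10$, and let $\mathcal M$ be $(\alpha,\beta)$-accurate.

(a) If $\mathcal M$ is $(\varepsilon,\delta)$-DP with $0\le\delta\le\varepsilon/20$, or is $\varepsilon^2/2$-zCDP, then
$$H(\mathcal M)\ge\frac{\min\{1,x\}}{360}.$$

(b) If $\mathcal M$ is $(\varepsilon,\delta)$-DP with $0<\delta\le\varepsilon/20$, then
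$$H(\mathcal M)\ge\big(1-\beta-2^{2-x/6}\big)\log_2\frac{\varepsilon}{10\delta}.$$

(c) If $\mathcal M$ is $\varepsilon^2/2$-zCDP and $x\ge20$, then $H(\mathcal M)\ge x^2/2000$.

The proof is in Appendix A. Part (a) starts from an observation of Kalinin and Pagh: regions with different dominant outputs are separated by a layer of uncertain inputs. Lemma 3 bounds the volume of this layer in any dimension. Parts (b) and (c) apply the same lemma to all level sets of the output probabilities, in the spirit of the packing argument of Hardt and Talwar (2010).

**Corollary 6.** Let $\varepsilon\in(0,1]$, $0\le\delta\le\varepsilon/20$ and $0<\beta\le1/10$, and assume (2). The optimal private entropy of an $(\varepsilon,\delta)$-DP, $(\alpha,\beta)$-accurate mechanism lies between $x/360$ and $1700\,x$.

The theorems also exhibit a jump. Take $\beta=1/10$. At error $72\Gamma/\varepsilon$, private entropy $24$ suffices for every $d$ and $\delta$. At error $\Gamma/(18\varepsilon)$, at least $0.4\log_2(\varepsilon/(10\delta))$ is necessary.

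**Integer inputs.** Suppose a mechanism is defined only on $\mathbb Z^d$, with integer $\ell_\infty$ sensitivity $C$ and $\ell_\infty$ error $\alpha\ge1$. The coordinatewise floor maps neighbors to neighbors, so it extends the mechanism to $\mathbb R^d$ with error at most $2\alpha$. Here $\Gamma\ge dC$, and part (a) gives
$$H(\mathcal M)\ge\frac1{360}\min\Big\{1,\frac{dC}{2\varepsilon\alpha}\Big\}.$$
When $d=1$ we have $\Gamma=R$, and inequality (6) below forces $x\le4$. The minimum then costs only a constant factor, which recovers the theorem of Kalinin and Pagh.

**Gaussian variant.** Part (c) is matched by a post-processing of the Gaussian mechanism.

**Theorem 7.** For all $\sigma,a>0$ there is a mechanism that, for each seed, is a function of $W=z+\mathcal N(0,\sigma^2I_d)$, almost surely lies within $\ell_\infty$ distance $a$ of $W$, and has
$$H(\mathcal M)\le15\,d\sigma^2/a^2+3.$$

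**Corollary 8.** Consider unit $\ell_2$ sensitivity and $\ell_\infty$ error. Let $\sigma\ge1$, $0<\beta\le1/10$ and $\alpha\ge C_0\sigma(\sqrt{\ln2d}+\ln(1/\beta))$, where $C_0$ is a large absolute constant. The optimal private entropy of a $1/(2\sigma^2)$-zCDP, $(\alpha,\beta)$-accurate mechanism is
$$\Theta\Big(\frac{\sqrt d\,\sigma}{\alpha}+\frac{d\sigma^2}{\alpha^2}\Big).$$

For Euclidean error $O(\sigma\sqrt d)$, Theorem 5 gives $H(\mathcal M)=\Omega(d)$. In that setting, the dithered Gaussian mechanism with grid width $\sigma$ is therefore optimal up to a constant factor.

**Approximate variant.** We include the following proposition to show that part (b) is sharp.

**Proposition 9.** Let $\varepsilon\in(0,1]$ and $0<\delta\le\varepsilon/20$. Suppose some mechanism, possibly with continuous output, is $(\varepsilon/12,\delta/100)$-DP and $(\alpha,\beta)$-accurate. Then there is an $(\varepsilon,\delta)$-DP, $(\alpha+R,\beta+\delta)$-accurate mechanism with
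$$H(\mathcal M)\le\log_2(d/\delta)+\log_2\log_2(1/\delta)+O(1).$$

Consider any accuracy level reached this way that has $x\ge18$ and failure probability at most $1/10$. If $\delta\le(\varepsilon/d)^2$, the optimal private entropy is $\Theta(\log(1/\delta))$. It is $(1+o(1))\log_2(1/\delta)$ when $x\to\infty$, $\beta\to0$ and $\log(d/\varepsilon)=o(\log(1/\delta))$.

This range can be wide. For $\ell_2$ sensitivity and $\ell_\infty$ error, it runs from the Gaussian error $O(\sqrt{\log(1/\delta)\log(d/\beta)}/\varepsilon)$ up to order $\sqrt d/\varepsilon$. The last three results are proved in Appendix C.

## 4 Conclusion and Future Directions

The ratio $x=\Gamma/(\varepsilon\alpha)$ governs private entropy. For small $x$, the optimum is $\Theta(x)$ under pure, approximate and concentrated privacy alike. For large $x$, approximate privacy costs $\Omega(\log(\varepsilon/\delta))$ and concentrated privacy costs $\Omega(x^2)$.

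We locate the jump only up to a constant factor in $\alpha$. For large $x$, our two bounds on approximate privacy need not match when $\delta>(\varepsilon/d)^2$. We also leave open whether the optimal rates can be attained in polynomial time with finite precision.

## A Lower Bound

*Proof of Theorem 5.* Write $H=H(\mathcal M)$ and $t=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$.

**Group privacy.** Let $\|z-z'\|_K\le t$, and let an event have probabilities $P>0$ and $P'$ under $z$ and $z'$. Under $(\varepsilon,\delta)$-DP, taking $t$ steps along the segment gives
$$P'\ge P/e-\delta/\varepsilon.\tag{3}$$
Under $\varepsilon^2/2$-zCDP, the divergence of order $\gamma$ is at most $\gamma/2$, so $P^\gamma(P')^{1-\gamma}\le e^{\gamma(\gamma-1)/2}$. Optimizing over $\gamma$ gives
$$P'\ge P\exp\Big(-\tfrac12-\sqrt{2\ln(1/P)}\Big).\tag{4}$$
In both cases,
$$P\ge7/8\ \Longrightarrow\ P'\ge1/4.\tag{5}$$
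These inequalities hold for each seed, and also for the mechanism averaged over the seed.

Suppose $tR>2\alpha$. Then there are $z,z'$ at $K$-distance $t$ for which $z+\alpha L$ and $z'+\alpha L$ are disjoint. The first ball has probability at least $0.9$ under $z$ and at most $0.1$ under $z'$, contradicting (5). Hence
$$tR\le2\alpha,\qquad\frac{t\Gamma}{\alpha+tR}\ge\frac x6.\tag{6}$$
Below we average over inputs in $nL$. All $o(1)$ terms refer to $n\to\infty$ with the other parameters fixed.

**Part (a).** We may assume $H\le1/100$. For a fixed seed, define
$$E_i=\{z:p_i(z)\ge7/8\},\qquad F_i=(E_i+tK)\setminus E_i,\qquad E_i(s)=E_i\cap(y_i+sL).$$
The sets $E_i$ are disjoint, so
$$\phi(s)=\frac1{|nL|}\,\mathbb E_U\sum_i|E_i(s)\cap nL|$$
is nondecreasing in $s$ and at most $1$.

Outside $\bigcup_iE_i$, the output entropy is at least $\log_2(8/7)>1/6$. On $E_i\setminus E_i(\alpha)$, the output is inaccurate with probability at least $7/8$. Therefore
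$$\phi(\alpha)\ge1-6H-8\beta/7\ge0.82.\tag{7}$$

On $F_i$ we have $1/4\le p_i<7/8$ by (5), and so $p_i\log_2(1/p_i)>1/6$. Thus, for every $z$,
$$\sum_i\mathbf 1_{F_i}(z)\le6H(\mathcal M_U(z)).\tag{8}$$
The definitions also give
$$(E_i(s)\cap nL)+tK\subseteq\big(E_i(s+tR)\cup F_i\big)\cap(n+tR)L.$$
Apply Lemma 3 to the left side, sum over $i$, and average over $U$. Using (8) and $|(n+tR)L|=(1+o(1))|nL|$, we get
$$2^{t\Gamma/(s+tR)}\phi(s)\le\phi(s+tR)+6H+o(1).\tag{9}$$

Let $m=\lceil\alpha/(tR)\rceil$ and $s_j=\alpha+jtR$. For $0\le j<m$ we have $s_j+tR\le2mtR$, so (9) implies
$$\frac{\Gamma\ln2}{2mR}\,\phi(\alpha)\le\phi(s_{j+1})-\phi(s_j)+6H+o(1).$$
Sum over $j$, use (7), and let $n\to\infty$. The result is
$$0.28\,\Gamma/R\le0.18+6mH.$$
Since $\Gamma\ge R$, this gives $H\ge\Gamma/(60mR)$. By (6), $mR\le(\alpha+tR)/t\le6\varepsilon\alpha$. Hence $H\ge x/360$.

**Heavy outputs.** Suppose that $\tau\in(0,1)$ and $\Lambda\ge1$ satisfy, for every seed and every $i$,
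$$p_i(z)\ge\tau,\quad\|z-z'\|_K\le t\quad\Longrightarrow\quad p_i(z')\ge p_i(z)/\Lambda.$$
We claim that
$$H\ge\big(1-\beta-\Lambda2^{-x/6}\big)\log_2(1/\tau).\tag{10}$$

Let $g_i(z)=p_i(z)$ if $p_i(z)\ge\tau$ and $z\in(y_i+\alpha L)\cap nL$, and let $g_i(z)=0$ otherwise. For every $s>0$,
$$\{g_i>s\}+tK\subseteq\{\Lambda p_i>s\}\cap(n+tR)L.$$
Apply Lemma 3 and (6), and integrate over $s$:
$$2^{x/6}\int g_i\le\Lambda\int_{(n+tR)L}p_i.$$
Now sum over $i$, using $\sum_ip_i=1$. For $z$ uniform in $nL$, the probability that the output is accurate and has mass at least $\tau$ is at most $\Lambda2^{-x/6}+o(1)$. So the output has mass below $\tau$ with probability at least $1-\beta-\Lambda2^{-x/6}-o(1)$. Entropy is the expectation of $\log_2(1/p_i(z))$ at the chosen output, which proves (10).

**Part (b).** By (3), we may take $\tau=10\delta/\varepsilon$ and $\Lambda=4$ in (10).

**Part (c).** By (4), we may take $\tau=e^{-x^2/800}$ and $\Lambda=e^{1/2+x/20}$. For $x\ge20$ we have $\Lambda2^{-x/6}\le1/2$, so (10) gives $H\ge0.4\,x^2/800$. ∎

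## B Properties of the Poisson Dithered Mechanism

*Proof of Theorem 4.* We first study the costs, and then prove privacy, the entropy bound and accuracy.

**The cost process.** Fix $z$. By the mapping theorem for Poisson processes, the costs $c_i(z)$ form a Poisson process on $[0,\infty)$ with density
$$\lambda(c)=\frac1{|A|}\int_{\{g\le c\}}\mu(c-g(w))\,dw.$$
The function $g$ vanishes on $A$, and $\mu$ is nondecreasing. By (1), $|\{g\le c\}|\le2^{1+c/r}|A|$. Hence
$$\mu(c)\le\lambda(c)\le\bar\lambda(c):=2^{1+c/r}\mu(c).$$
Since $\mu(c+s)\le e^{s/b}\mu(c)$ and $r\ge b$, we have
$$\bar\lambda(c+s)\le e^{2s/b}\,\bar\lambda(c)\qquad(s\ge0).\tag{11}$$

Let $c_*$ be the smallest cost, and put $M(c)=\int_0^c\mu$. Then $\Pr[c_*>c]\le e^{-M(c)}$, where
$$e^{-M(c)}=\begin{cases}(1-c/r)^2,&0\le c\le r-b,\\ (b/r)^2e^{-2s/b},&c=r-b+s,\ s\ge0.\end{cases}\tag{12}$$
Because $\bar\lambda$ is nondecreasing, stochastic domination gives
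$$\mathbb E\,\bar\lambda(c_*)\le\int_0^\infty2^{1+c/r}\mu(c)^2e^{-M(c)}\,dc\le\frac8{r^2}\Big(2(r-b)+2\int_0^\infty e^{-s/b}\,ds\Big)=\frac{16}r.$$

Given $c_*$, the other costs form a Poisson process with density $\lambda$ on $(c_*,\infty)$. Write $s_i=c_i(z)-c_*$, and let $\sum'$ denote a sum that omits the minimizer. By (11), every measurable $\psi\ge0$ satisfies
$$\mathbb E\sum\nolimits'\psi(s_i)\le\frac{16}r\int_0^\infty\psi(s)\,e^{2s/b}\,ds.\tag{13}$$

**Privacy.** The weights are $e^{-4c_i(z)/b}$. By (11), their sum at $z=0$ has finite expectation, so it is almost surely finite and positive. Discard the null set of other seeds.

Each $c_i$ is $1$-Lipschitz in $\|\cdot\|_K$, so the sum is then finite and positive at every $z$. Between neighbors, each weight and the sum change by a factor of at most $e^{\varepsilon/2}$. This proves $\varepsilon$-DP for every seed.

**Private entropy.** Let $Z=1+\sum'e^{-4s_i/b}$. Given the seed, the entropy in nats is
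$$\ln Z+\frac1Z\sum\nolimits'\frac{4s_i}b\,e^{-4s_i/b}\le\sum\nolimits'\Big(1+\frac{4s_i}b\Big)e^{-4s_i/b}.$$
By (13), its expectation is at most $\frac{16}r\cdot\frac{3b}2=1152\,x$. Dividing by $\ln2$ gives less than $1700\,x$ bits.

**Error bound.** Put $s=\frac b2\ln(9/\beta)$. By (12), $\Pr[c_*>r+s]\le\beta/9$. By (13), the probability of selecting an index with $s_i>s$ is at most
$$\frac{16}r\cdot\frac b2\,e^{-2s/b}\le\frac{8\beta}9.$$
Outside these two events, the output $Y$ satisfies $g(Y-z)\le r+2s$. Using (1), $R\le\Gamma$ and (2),
$$\|Y-z\|_L\le\frac\alpha3+Rr+2Rs\le\frac\alpha3+\frac\alpha6+\frac{8R}\varepsilon\ln\frac9\beta\le\alpha.\qquad∎$$

## C Gaussian and Approximate Variants

*Proof of Theorem 7.* We apply the Poisson functional representation to the product density used by Kindler et al.,
$$f(w)=\prod_{j=1}^d\frac1a\cos^2\Big(\frac{\pi w_j}{2a}\Big)\mathbf 1_{\{|w_j|\le a\}}.$$
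The seed is a unit-rate Poisson process $\{(Y_i,T_i)\}$ on $\mathbb R^d\times(0,\infty)$. The output $Y$ is the point $Y_i$ minimizing $T_i/f(Y_i-W)$. If there is no unique minimizer, which has probability zero, the output is $0$.

Condition on $W$. The minimum $S$ is exponential with mean one, and $Y$ is independent of $S$ with density $f(\cdot-W)$. Given also $(S,Y)$, the remaining points form a unit-rate Poisson process on $\{(y,s):s>Sf(y-W)\}$. In particular, $X=Y-W$ has density $f$ and is independent of $W$, so $\|Y-W\|_\infty\le a$.

The next step is the rank argument of Li and El Gamal (2018) and Li and Anantharam (2021). Fix $z$, and let $Q$ be the density of $Y$, which is positive everywhere. Order the points by $T_i/Q(Y_i)$, and let $J$ be the rank of the output. The seed and $J$ determine the output, so it suffices to bound $H(J)$.

Put $V=f(Y-W)/Q(Y)$. The region $\{(y,s):s/Q(y)<SV\}$ has measure $SV$, so $\mathbb E[J\mid W,Y]\le1+V$. Also $\mathbb E[1/V]\le1$. Jensen's inequality gives
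$$\mathbb E\ln J\le\mathbb E\ln V+\mathbb E\ln(1+1/V)\le\mathbb E\ln V+\ln2.$$

Let $h$ denote differential entropy in nats, and let $G$ be a standard Gaussian vector independent of $X$. De Bruijn's identity and the decrease of Fisher information under convolution (Stam, 1959) give
$$\mathbb E\ln V=h(X+\sigma G)-h(X)\le\frac{\sigma^2}2\int\frac{\|\nabla f\|_2^2}f=\frac{\pi^2d\sigma^2}{2a^2}.$$
Comparing the law of $J$ with the distribution $6/(\pi^2j^2)$ bounds its entropy by $2\,\mathbb E\ln J+\ln(\pi^2/6)$ nats. This is at most $15d\sigma^2/a^2+3$ bits. ∎

*Proof of Corollary 8.* Set $\varepsilon=1/\sigma$. Here $R=1$, and $x=\Theta(\sqrt d\,\sigma/\alpha)$ by Proposition 1. Parts (a) and (c) of Theorem 5 give the lower bound $\Omega(x+x^2)$.

If $x\le1/48$, Theorem 4 gives an $\varepsilon$-DP mechanism, hence a $1/(2\sigma^2)$-zCDP one, with entropy $O(x)$. Otherwise, Theorem 7 with $a=\alpha/2$ gives entropy $O(1+x^2)=O(x^2)$. That mechanism is accurate because $\|W-z\|_\infty\le\sigma\sqrt{2\ln(2d/\beta)}\le\alpha/2$ with probability at least $1-\beta$. ∎

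*Proof of Proposition 9.* We cap the weights used by Liu et al. (2024) and apply a sampling argument in the style of Newman (1991).

**Construction.** Take a maximal set of points at pairwise $K$-distance at least $1$, and let $v(z)$ be a nearest point of this net to $z$. A $K$-ball of radius $s$ contains at most $(2s+1)^d$ net points. Neighboring inputs map to net points at distance at most $3$, and we call such net points *close*.

The net is countable, so the given mechanism has densities $f_v$ at the net points with respect to one probability measure $\nu$. By group privacy, close points satisfy
$$\int(f_v-e^{\varepsilon/4}f_{v'})_+\,d\nu\le\eta:=\delta/22.$$

The seed is a Poisson process $\{(Y_i,T_i)\}$ with intensity $N\,\nu(dy)\,ds$ on $\mathbb R^d\times(0,\infty)$. Here $N=C_1d\ln(1/\delta)/\delta$ for a large absolute constant $C_1$. With $\psi(s)=\min\{1,s^2\}$, define
$$w_i(v)=\psi\Big(\frac{f_v(Y_i)}{T_i}\Big),\qquad Z_v=\sum_iw_i(v),\qquad D_{v,v'}=\sum_i\big(w_i(v)-e^{\varepsilon/2}w_i(v')\big)_+.$$
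Almost surely $0<Z_v<\infty$ for all $v$, and we discard the other seeds. Let $P_v$ select $Y_i$ with probability $w_i(v)/Z_v$.

Call $v$ *bad* if $Z_v<N$, or if $D_{v,v'}>4N\eta$ for some close $v'$. Let $\mathcal B=\{z:v(z)\text{ is bad}\}$ and
$$\theta(z)=\min\{1,\tfrac\delta2\operatorname{dist}_K(z,\mathcal B)\}.$$
With probability $\theta(z)$ the mechanism samples from $P_{v(z)}$. Otherwise it returns $0$.

**Privacy.** If one of two neighbors lies in $\mathcal B$, both have $\theta\le\delta/2$, so their output laws are within total variation distance $\delta/2$.

Otherwise their net points $v,v'$ are close and neither is bad. Then $Z_{v'}\le(e^{\varepsilon/2}+4\eta)Z_v$, and for every event $E$,
$$P_v(E)\le e^{\varepsilon/2}\frac{Z_{v'}}{Z_v}P_{v'}(E)+4\eta\le e^\varepsilon P_{v'}(E)+11\eta.$$
Here $11\eta=\delta/2$, and the change in $\theta$ adds at most another $\delta/2$.

**Error bound.** We have $\int_0^\infty\psi(c/s)\,ds=2c$ and $\psi(e^{\varepsilon/4}s)\le e^{\varepsilon/2}\psi(s)$. Since $\psi$ is nondecreasing, it follows that $\mathbb EZ_v=2N$ and $\mathbb ED_{v,v'}\le2N\eta$.

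Both are Poisson sums with terms in $[0,1]$. By Chernoff bounds, a given net point is bad with probability at most $e^{-N/4}+7^de^{-2N\eta/3}$. The event $\theta(z)<1$ requires one of at most $(4/\delta+3)^d$ net points to be bad. For large $C_1$, it has probability at most $\delta$.

The ratios $T_i/f_v(Y_i)$ form a rate-$N$ Poisson process with independent marks $Y_i$ of density $f_v$. The weights depend only on these ratios. Hence a sample from $P_v$, averaged over the seed, has density $f_v$. Together with $\|v(z)-z\|_L\le R$, this proves the accuracy claim.

**Private entropy.** If $v$ is not bad, the entropy of $P_v$ in nats is at most
$$\ln N+\frac{Z_v}N+\frac1N\sum_iw_i(v)\ln\frac1{w_i(v)}.$$
This expression is nonnegative and has expectation $\ln N+4$. The choice of whether to return $0$ adds at most one bit. ∎

## D Properties of the Doubling Radius

*Proof of Proposition 1(a).* Choose $u$ with $\|u\|_K=1$ and $\|u\|_L=R$, and parametrize the lines parallel to $u$ as $w+su$. A nonempty section $S\subseteq\mathbb R$ of a set $A\subseteq aL$ has diameter at most $2a/R$. The corresponding section of $A+K$ contains $S+(-1,1)$, whose measure is at least $|S|+2\ge(1+R/a)|S|$. By Fubini's theorem, $|A+K|\ge(1+R/a)|A|$. Thus $\Gamma\ge R$.

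Let $a_0=1/(2^{1/d}-1)$, so that $d\le a_0\le d/\ln2$. The set $a_0K\subseteq a_0RL$ exactly doubles in volume when $K$ is added, so $\Gamma\le a_0R$. If the norms coincide, the Brunn–Minkowski inequality gives $|A+K|\ge(1+1/a)^d|A|$ for $A\subseteq aL$. Hence $\Gamma=a_0$. ∎

*Proof of Lemma 2.* We follow Petridis (2012), with an added compactness step. Put $B=tK$. Let $\kappa_0$ be the infimum of $|X+B|/|X|$ over compact $X\subseteq\overline{A_0}$ of positive measure. Since $B$ is open, $\overline{A_0}+B=A_0+B$, so $\kappa_0\le\kappa$.

Take a minimizing sequence $X_j$ that converges in the Hausdorff metric to a nonempty compact set $A$. Then $|A|\ge\limsup|X_j|$. Each point of $A+B$ lies in $X_j+B$ for all large $j$, so Fatou's lemma gives
$$|A+B|\le\liminf|X_j+B|\le\kappa_0|A|.$$
In particular, $|A|>0$.

We show by induction that $|A+B+C|\le\kappa_0|A+C|$ for every finite nonempty set $C$. The case of one point was just proved. When a point $c$ is added to $C$, let
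$$X=\{a\in A:a+c\in A+C\},$$
which is compact. The volume of $A+C$ grows by exactly $|A|-|X|$. Since $X+B+c\subseteq A+B+C$, the volume of $A+B+C$ grows by at most
$$|A+B|-|X+B|\le\kappa_0(|A|-|X|).$$
This completes the induction.

Let $C$ increase to a countable dense subset of $nB$. As $B$ is open, $A+B+C$ increases to $A+(n+1)B$. Hence $|A+(n+1)B|\le\kappa_0|A+nB|$, and the lemma follows. ∎

*Proof of Lemma 3.* We may assume $A\subseteq aL$ and $|A|>0$. Put $a'=a+tR$. For $s>0$, let $n=\lfloor a'/(s\Gamma)\rfloor+1$.

Suppose some $X\subseteq a'L$ of positive measure had $|X+sK|\le2^{1/n}|X|$. Lemma 2 would give $X'\subseteq a'L$ of positive measure with $|X'+nsK|\le2|X'|$. Scaling by $1/(ns)$ contradicts the definition of $\Gamma$, because $a'/(ns)<\Gamma$. So every such $X$ satisfies
$$|X+sK|\ge2^{1/n}|X|\ge2^{s\Gamma/(a'+s\Gamma)}|X|.$$
Apply this with $s=t/m$ to the sets $A+jsK\subseteq a'L$ for $0\le j<m$, and let $m\to\infty$. ∎

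*Proof of Proposition 1(b).* Here $R=1$, $L=[-1,1]^d$ and $k\ge1$.

**Upper bound.** The function $\Psi(z)=\prod_j(1-z_j^2)_+^{k+1}$ is continuously differentiable and supported in $L$. Applying Lemma 3 to its level sets gives
$$\int\sup_{u\in K}\Psi(z+tu)\,dz\ge2^{t\Gamma/(1+t)}\int\Psi.$$
Comparing first-order terms as $t\to0$ yields
$$\Gamma\ln2\le\mathbb E\|\nabla\ln\Psi\|_q,$$
where the expectation is under the density proportional to $\Psi$.

We have $|\partial_j\ln\Psi|\le(2k+2)/(1-z_j^2)$ and
$$\mathbb E(1-z_j^2)^{-k}=\frac{\int_0^1(1-s^2)\,ds}{\int_0^1(1-s^2)^{k+1}\,ds}\le k+2.$$
Since $k\le q$, we have $\|\cdot\|_q\le\|\cdot\|_k$. Jensen's inequality now gives
$$\Gamma\ln2\le(2k+2)\big(d(k+2)\big)^{1/k}\le12\,kd^{1/k}\le12e\,kd^{1/q}.$$
Finally, $12e/\ln2<48$.

**Lower bound.** We use the standard transport method for isoperimetric inequalities. Let $A\subseteq[-a,a]^d$ and $\lambda=k/(2a)$. The function
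$$F(z)=\frac1\lambda\ln\sum_j\cosh(\lambda z_j)$$
is smooth and convex. On $[-a,a]^d$, its gradient $v$ satisfies
$$\|v\|_1\le1,\qquad\|v\|_\infty\le\frac{e^{k/2}}{2d}\le\frac{\sqrt e}2<\frac56.$$
Consequently,
$$\|v\|_p\le\|v\|_1^{1/p}\|v\|_\infty^{1/q}\le\sqrt e\,d^{-1/q},\qquad\operatorname{tr}\nabla^2F=\lambda(1-\|v\|_2^2)\ge\lambda/6.$$

The map $z\mapsto z+\frac12d^{1/q}v(z)$ therefore sends $A$ into $A+K$. It is injective because it is the gradient of a strictly convex function. Since $\det(I+S)\ge1+\operatorname{tr}S$ for positive semidefinite $S$, its Jacobian on $A$ is at least $1+kd^{1/q}/(24a)$. Thus $|A+K|\le2|A|$ with $|A|>0$ forces $a\ge kd^{1/q}/24$. ∎
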